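# The maximum 2D subarray polytope: formulations with a logarithmic number of inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum 2D subarray problem asks for a rectangle of largest total weight in an $m\times n$ matrix. The integer programming model of Koch and Marenco for this problem has one binary variable per entry and $\Theta(m^2n^2)$ inequalities. We show that the least number of linear inequalities with the same binary solutions, without additional variables, is $\Theta(\log mn)$. The upper bound is attained with integer coefficients of absolute value $O(\log mn)$. With coefficients in $\{-1,0,1\}$ and right-hand sides 1 or 2, we show that $O(\log mn\,\log\log mn)$ inequalities suffice. If irrational coefficients are allowed, the answer remains $\Theta(\log mn)$ when the variables range over all integers. The constructions use class field towers, and their implied constants are very large.

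*Keywords:* maximum subarray problem, integer programming, relaxation complexity

## 1. Introduction

This work concerns the number of linear inequalities needed to state that the ones of a binary matrix form a rectangle. Koch and Marenco [1] model the maximum 2D subarray problem on an $m\times n$ matrix with $\Theta(m^2n^2)$ inequalities, each involving three pixels. They then strengthen the model with several families of facets of the *2D subarray polytope* $P^\square_{m,n}$, the convex hull of its feasible solutions. We determine, up to a constant factor, how far the number of inequalities in this model can be reduced while keeping its variables.

Minimizing the number of inequalities that define a set of binary vectors goes back to Jeroslow [2]. Kaibel and Weltge [3] introduced the *relaxation complexity*, for which all other integer points must be excluded as well, and proved exponential lower bounds for classical problems. Aprile, Averkov, Di Summa and Hojny [4] found that irrational coefficients can bring the relaxation complexity below the dimension. The closest result to ours is due to Averkov, Keil and Weltge [5]. They show that $\{\mathbf 0,e_1,\dots,e_d\}$ has relaxation complexity $O(\log d)$, matching a general lower bound of Averkov and Schymura [6]. For that set the difficulty lies outside the cube, since one inequality defines it among binary vectors. For rectangles we know of no earlier formulation with $o(mn)$ inequalities, even over binary variables and even for $m=1$, where the polytope was described by Dahl [7].

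We prove the following results, none of which uses additional variables.

- Over binary variables, $\Theta(\log mn)$ inequalities are necessary and sufficient. The upper bound needs only integer coefficients of absolute value $O(\log mn)$ (Theorems 1 and 2).
- Over binary variables, $O(\log mn\,\log\log mn)$ inequalities with coefficients in $\{-1,0,1\}$ suffice (Theorem 2). For $m=1$ they can be taken to be facet-inducing (Corollary 1).
- With real coefficients, the relaxation complexity of the vertex set of $P^\square_{m,n}$ is $\Theta(\log mn)$ (Theorem 3).

The main construction has two steps. First, we characterize rectangles among binary matrices by a constant number of polynomial identities in a constant number of linear forms. Second, we let these forms take values in a number field of degree $O(\log mn)$. It then suffices to check the identities to constant precision in each embedding of the field, and this takes a constant number of linear inequalities per embedding.

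The first step builds on the classical principle that a set is determined by its moments when it is the positivity set of a function in the corresponding span [8, 9]. The second borrows the idea of the number field codes of Lenstra [10] and Guruswami [11].

Section 2 gives the definitions and the lower bounds, and Section 3 introduces corner matrices. Section 4 contains the constructions, and Section 5 lists open questions.

## 2. Formulations of the maximum 2D subarray problem

Let $X_{m,n}\subseteq\{0,1\}^{m\times n}$ consist of $\mathbf 0$ and the characteristic vectors of the rectangles, that is, of the products of an interval of rows and an interval of columns. Thus $P^\square_{m,n}=\operatorname{conv}(X_{m,n})$. An inequality is *valid* if it holds on $X_{m,n}$.

**Definition 1.** A *formulation* is a finite system of linear inequalities in the variables $x_{ij}$ whose set of binary solutions is $X_{m,n}$. We denote by $\rho(m,n)$ the least number of inequalities in a formulation. The *relaxation complexity* $\operatorname{rc}(X_{m,n})$ is defined in the same way, with integer solutions in place of binary ones.

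Clearly $\rho(m,n)\le\operatorname{rc}(X_{m,n})$. Throughout we assume $m\le n$ and $n\ge3$, so that $\log n=\Theta(\log mn)$. Logarithms are to base 2.

We first observe that the model in [1] has optimal order of size among formulations whose inequalities have bounded support.

**Proposition 1.** *If every inequality of a formulation has at most $p$ positive coefficients, where $p\ge2$, then it has at least $\big(\binom{mn}{2}-2mn\big)/\binom p2$ inequalities.*

*Proof.* Two nonadjacent pixels $q,q'$ do not form a rectangle, so some inequality $\pi x\le\pi_0$ has $\pi_q+\pi_{q'}>\pi_0$. Validity gives $\pi_q,\pi_{q'}\le\pi_0$, so both coefficients are positive. There are fewer than $2mn$ adjacent pairs, and the bound follows. $\square$

The next bound holds for arbitrary real coefficients. Its proof uses the quantity maintained by Kadane's algorithm [12].

**Theorem 1.** $\rho(m,n)\ge\log\frac{n+1}{3}$.

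*Proof.* Take a formulation with $s$ inequalities and suppose $n+1>3\cdot2^s$. For each inequality $\pi x\le\pi_0$ define
$$\kappa(j)=\max_{0\le i\le j}\ \sum_{i<t\le j}\pi_{1t}\qquad(0\le j\le n).$$
Validity gives $0\le\kappa(j)\le\pi_0$. Moreover, $\sum_{a<t\le b}\pi_{1t}\le\kappa(b)-\kappa(a)$ for $a<b$.

Classify the indices $j$ by recording, for each inequality, whether $\kappa(j)\le\pi_0/2$. Some class contains four indices $a<b<c<d$. Let $x$ have ones exactly in the columns $(a,b]\cup(c,d]$ of the first row. Every inequality satisfies
$$\pi x\le\kappa(b)-\kappa(a)+\kappa(d)-\kappa(c)\le\pi_0,$$
although $x\notin X_{m,n}$. $\square$

A system for $X_{n,n}$ gives one for $X_{m,n}$ by setting the last $n-m$ rows to zero. For the upper bounds we may therefore assume $m=n$, and we write $X=X_{n,n}$.

## 3. Corner matrices

Let $G=\{0,\dots,n\}$ index the lines of the pixel grid. Extend $x\in\mathbb R^{n\times n}$ by zeros, and define its *corner matrix* by
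$$\partial x(i,j)=x_{ij}-x_{i+1,j}-x_{i,j+1}+x_{i+1,j+1}\qquad(i,j\in G).$$
The map $\partial$ is linear and injective, and every row and column of $\partial x$ sums to zero.

For matrices $\nu,F$ indexed by $G^2$, let $\nu[F]=\sum_{i,j}\nu(i,j)F(i,j)$. When $F(i,j)=f(i)g(j)$ we write $\nu[f,g]$. Summation by parts gives
$$\partial x[F]=\sum_{i,j=1}^n x_{ij}\big(F(i,j)-F(i-1,j)-F(i,j-1)+F(i-1,j-1)\big).\tag{1}$$

A matrix is *elementary* if it equals $(e_b-e_a)(e_d-e_c)^{\mathsf T}$ for some $a,b,c,d\in G$. The elementary matrices are exactly the matrices $\pm\partial x$ with $x\in X$, including the zero matrix.

The *contraction* of $\nu$ along a map $r:G\to G$ is
$$\nu^r(s,t)=\sum_{r(i)=s,\ r(j)=t}\nu(i,j).$$
Contraction preserves zero row and column sums, and sends elementary matrices to elementary matrices.

**Lemma 1.** *If $r$ takes $q$ values, there is a system of at most $9^q$ valid inequalities $\pi x\le1$, with coefficients in $\{-1,0,1\}$, such that $(\partial x)^r$ is elementary for every integer solution $x$.*

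*Proof.* For each pair of maps $\alpha,\beta:r(G)\to\{0,1,2\}$, let $F(i,j)=1$ if $\alpha(r(i))+\beta(r(j))\ge3$, and $F(i,j)=0$ otherwise. Impose $\partial x[F]\le1$. Any two rows of $F$ are comparable entrywise, so $\partial x[F]\in\{-1,0,1\}$ for $x\in X$. This proves validity. Applied to single pixels, it also proves the claim on the coefficients.

Let $x$ be an integer solution and $\nu=(\partial x)^r$. Taking $\alpha=\mathbf 1_{\{s\}}$ and $\beta=2\cdot\mathbf 1_T$ shows that any set of entries of row $s$ has sum at most 1. Hence the nonzero entries of a nonzero row are one $1$ and one $-1$. The same holds for columns.

Suppose $\nu$ has at least three nonzero rows, and let $\nu(s,t)=1$. Some nonzero row $s'$ has $\nu(s',t)=0$, and then $\nu(s',t')=1$ for some $t'\ne t$. Set $\alpha(s)=\beta(t')=1$ and $\alpha(s')=\beta(t)=2$, with all other values zero. This gives
$$\partial x[F]=\nu(s,t)+\nu(s',t)+\nu(s',t')=2,$$
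a contradiction. So $\nu$ is zero or has exactly two nonzero rows, which are opposite. In both cases it is elementary. $\square$

## 4. Formulations with few inequalities

We rely on two published results.

**Fact A** (Golod and Shafarevich [13]; see also Martinet [14]). *There is a constant $\Delta\ge1$ such that, for every power of two $k\ge2$, some totally real number field of degree $k$ has discriminant at most $\Delta^k$.*

Indeed, some real quadratic field has an infinite, totally real 2-class field tower. The tower contains fields of every degree $2^h$, $h\ge1$, and unramified extensions preserve the root discriminant.

**Fact B** (Kahane [15]; see also Talagrand [16]). *For every $\gamma>0$ there are an integer $D$ and a map $\Phi:\mathbb R\to\mathbb R^D$ such that, in the Euclidean norm,*
$$(1-\gamma)|u-t|\le|\Phi(u)-\Phi(t)|^2\le(1+\gamma)|u-t|\qquad(u,t\in\mathbb R).$$

### 4.1. Algebraic integers with small conjugates

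We begin with a covering lemma, proved by the usual Fourier method for transference theorems (see, e.g., [17]).

**Lemma 2.** *Let $\Lambda\subset\mathbb R^k$ be a lattice such that every nonzero $y$ in the dual lattice $\Lambda^*$ satisfies $\prod_i|y_i|\ge3^k$. Then every point of $\mathbb R^k$ is within $\ell_\infty$-distance 1 of $\Lambda$.*

*Proof.* Let $\chi$ be the fourfold convolution of the uniform density on $[-\frac14,\frac14]$. It is continuous and supported on $[-1,1]$. Its Fourier transform satisfies $\hat\chi(0)=1$ and $|\hat\chi(y)|\le\min\{1,y^{-4}\}$. Thus, for nonzero $y\in\Lambda^*$,
$$\prod_i|\hat\chi(y_i)|\le9^{-k}\prod_i\min\{1,y_i^{-2}\}.$$
By hypothesis, each cube $z+[0,1)^k$ with $z\in\mathbb Z^k$ contains at most one point of $\Lambda^*$. Hence
$$\sum_{y\in\Lambda^*\setminus\{0\}}\prod_i|\hat\chi(y_i)|\le9^{-k}\Big(2+2\sum_{j\ge1}j^{-2}\Big)^k<1.$$
By Poisson summation, $\sum_{v\in\Lambda}\prod_i\chi(t_i-v_i)>0$ for every $t\in\mathbb R^k$. Any nonzero term gives the required lattice point. $\square$

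Let $K\subset\mathbb R$ be a field of degree $k$ given by Fact A, and let $\mathcal O$ be its ring of integers. The letter $\sigma$ ranges over the $k$ embeddings $K\to\mathbb R$, one of which is the identity. Put $\|z\|=\max_\sigma|\sigma(z)|$. Recall that
$$\prod_\sigma|\sigma(z)|\ge1\qquad\text{for every nonzero }z\in\mathcal O.\tag{2}$$
Let $H=\lceil(6\Delta)^2\rceil$, an absolute constant.

**Lemma 3.**

*(a) For every $t\in[-2,2]$ there is $z\in\mathcal O$ with $|z-t|\le2^{-k}$ and $\|z\|\le H$.*

*(b) For every embedding $\sigma$ and every $Q>0$ there is an additive map $T:\mathcal O\to\mathbb Z$ with $|T(z)-Q\sigma(z)|\le3k\|z\|$ for all $z\in\mathcal O$.*

*Proof.* Let $\Lambda_0$ be the image of $\mathcal O$ under $z\mapsto(\sigma(z))_\sigma$. Its dual is the image of the inverse different, whose nonzero elements have norm at least $\Delta^{-k}$ in absolute value.

For (a), multiply the identity coordinate of $\Lambda_0$ by $2^k$ and divide the others by $H$. The nonzero dual vectors of the new lattice have absolute coordinate product at least $2^{-k}H^{k-1}\Delta^{-k}\ge3^k$. Apply Lemma 2 to the point $(2^kt,0,\dots,0)$.

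For (b), the lattice $\frac13\Lambda_0^*$ satisfies the hypothesis of Lemma 2, by (2). So some $y$ in the inverse different has its image within $\ell_\infty$-distance 3 of $Qe_\sigma$. Take $T(z)=\operatorname{Tr}_{K/\mathbb Q}(yz)$. $\square$

### 4.2. Enforcing polynomial identities with linear inequalities

Fix positive integers $L$ and $B$. In this subsection, $\mathcal F$ is a list of $L$ functions $f:G\to\mathcal O$ with $\|f(i)\|\le B$ for all $i\in G$. The *moments* of an integer matrix $\nu$ are the $L^2$ algebraic integers $\nu[f,g]$, for $f,g\in\mathcal F$.

**Lemma 4.** *Let $0<\eta<1$. There are maps $r_\sigma:G\to G$, each taking $O(1)$ values, with*
$$|\sigma(f(i))-\sigma(f(r_\sigma(i)))|\le\eta\qquad(f\in\mathcal F,\ i\in G),\tag{3}$$
*and there are two systems of valid inequalities:*

- *$\Sigma_1$, with $O(k)$ inequalities whose coefficients and right-hand sides are integers of absolute value $O(k)$;*
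- *$\Sigma_2$, with $O(k\log k)$ inequalities having coefficients in $\{-1,0,1\}$ and right-hand sides 1 or 2.*

*For every integer solution $x$ of either system and every $\sigma$, the matrix $\nu_\sigma=(\partial x)^{r_\sigma}$ is elementary and*
$$|\sigma(\partial x[f,g])-\sigma(\nu_\sigma[f,g])|\le\eta\qquad(f,g\in\mathcal F).\tag{4}$$
*The implied constants depend only on $L$, $B$ and $\eta$.*

*Proof.* Put $\varepsilon=\eta/(200B^2)$. For each $\sigma$, classify the indices $i\in G$ by the vector $(\lfloor\sigma(f(i))/\varepsilon\rfloor)_{f\in\mathcal F}$. There are at most $(2B/\varepsilon+2)^L$ classes. Let $r_\sigma$ send each index to a fixed representative of its class. Then (3) holds, even with $\varepsilon$ in place of $\eta$. We include in both systems the inequalities of Lemma 1 for every $r_\sigma$, so that each $\nu_\sigma$ is elementary.

Let $Q=3k/\varepsilon$. Lemma 3(b) gives additive maps $T_\sigma:\mathcal O\to\mathbb Z$ with
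$$|T_\sigma(z)/Q-\sigma(z)|\le\varepsilon\|z\|.\tag{5}$$
For each $\sigma$ and each $f,g\in\mathcal F$, define the integer matrix
$$E(i,j)=T_\sigma\big(f(i)g(j)-f(r_\sigma(i))\,g(r_\sigma(j))\big).$$
By (5), its entries have absolute value at most
$$Q(2\varepsilon B+2\varepsilon B^2)\le4\varepsilon B^2Q=12kB^2=:U.$$
To $\Sigma_1$ we add the two inequalities $|\partial x[E]|\le4U$. They are valid, and by (1) their coefficients have absolute value at most $4U$.

For $\Sigma_2$, split $E$ by sign, by binary digit, and by the parities of $i$ and $j$. This gives
$$E=\sum_{0\le h\le\log U}2^h\sum_{s=1}^8\pm E_{hs},$$
where each $E_{hs}$ is a binary matrix supported on one parity class of $G^2$. We add the valid inequalities $|\partial x[E_{hs}]|\le2$. The four corners of a pixel lie in different parity classes, so by (1) the coefficients belong to $\{-1,0,1\}$.

Both systems have the stated sizes, and each implies
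$$|\partial x[E]|\le32U=128\varepsilon B^2Q.$$

Now let $x$ be an integer solution of either system. Fix $f,g$, and put $M=\partial x[f,g]$ and $M_\sigma=\nu_\sigma[f,g]$. Then $\|M_\sigma\|\le4B^2$. By additivity, $T_\sigma(M-M_\sigma)=\partial x[E]$. Hence (5) gives
$$|\sigma(M-M_\sigma)|\le128\varepsilon B^2+\varepsilon\|M-M_\sigma\|\le132\varepsilon B^2+\varepsilon\|M\|.\tag{6}$$
Choosing $\sigma$ with $|\sigma(M)|=\|M\|$, we obtain $(1-\varepsilon)\|M\|\le(4+132\varepsilon)B^2$, and so $\|M\|\le5B^2$. The right-hand side of (6) is therefore at most $137\varepsilon B^2\le\eta$ for every $\sigma$. $\square$

The elementary matrices $\nu_\sigma$ for different embeddings need not be related to each other. Nevertheless, together they force exact identities.

**Lemma 5.** *Let $\mathcal P$ be a finite set of integer polynomials in $L^2$ variables, each vanishing at the moments of every elementary matrix. If $\eta$ is small enough in terms of $L$, $B$ and $\mathcal P$ only, then they all vanish at the moments of $\partial x$, for every integer solution $x$ of $\Sigma_1$ or $\Sigma_2$.*

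*Proof.* Choose $\eta$ so that each $\Psi\in\mathcal P$ changes by less than 1 between points of $[-5B^2,5B^2]^{L^2}$ at $\ell_\infty$-distance at most $\eta$. Let $\mathbf M$ and $\mathbf M_\sigma$ be the moment vectors of $\partial x$ and $\nu_\sigma$. Since $\nu_\sigma$ is elementary,
$$\Psi(\sigma(\mathbf M_\sigma))=\sigma(\Psi(\mathbf M_\sigma))=0.$$
By (4), $|\sigma(\Psi(\mathbf M))|=|\Psi(\sigma(\mathbf M))|<1$ for every $\sigma$. As $\Psi(\mathbf M)\in\mathcal O$, it is zero by (2). $\square$

### 4.3. Identities characterizing rectangles

We now choose $\mathcal F$ and $\mathcal P$. Assume $2^k\ge4n$. By Lemma 3(a), there is $\xi:G\to\mathcal O$ with
$$|\xi(i)-i/n|\le2^{-k},\qquad\|\xi(i)\|\le H.$$
In particular, $|\xi(i)|\le\frac54$ and $\xi(i)-\xi(i-1)\ge\frac1{2n}$. We call $[\xi(i-1),\xi(i)]\times[\xi(j-1),\xi(j)]$ the *cell* of the pixel $(i,j)$.

Fix $\Phi$ from Fact B with $\gamma=\frac1{24}$ and $\Phi(0)=0$. Then $D$ is an absolute constant. Define the continuously differentiable functions
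$$\Gamma_0(u)=\int_0^u|\Phi|^2,\qquad\Gamma_p(u)=\int_0^u\Phi_p\quad(1\le p\le D),\qquad\Gamma_{D+1}(u)=u,\qquad\Gamma_{D+2}(u)=1.$$
They are bounded by 2 in absolute value on $[-\frac54,\frac54]$. By Lemma 3(a), there are $\zeta_p:G\to\mathcal O$ with
$$|\zeta_p(i)-\Gamma_p(\xi(i))|\le2^{-k},\qquad\|\zeta_p(i)\|\le H,\tag{7}$$
and we take $\zeta_{D+2}=1$. Let $\mathcal F$ be the list of the functions $\xi^s\zeta_p$ for $0\le s\le5$ and $0\le p\le D+2$. Let $\mathcal F_0$ be the sublist with $s\le3$. Thus $L=6(D+3)$ and $B=H^6$ are absolute constants.

For an integer matrix $\nu$, put
$$A=\nu[\xi,\xi],\qquad A_s=\nu[\xi^s,\xi],\qquad\bar A_s=\nu[\xi,\xi^s]\qquad(s=2,3).$$
Let $\omega(u)=A^2u^2-AA_2u+A_2^2-AA_3$, and define $\bar\omega$ in the same way from $A,\bar A_2,\bar A_3$. We consider the identities
$$\nu[\omega(\xi)f,\,g]=0,\qquad\nu[g,\,\bar\omega(\xi)f]=0\qquad(f\in\mathcal F_0,\ g\in\mathcal F),\tag{8}$$
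$$A^6=(4AA_3-3A_2^2)(4A\bar A_3-3\bar A_2^2).\tag{9}$$
Once expanded, they are integer polynomial equations in the moments of $\nu$. The corresponding set $\mathcal P$ of polynomials does not depend on $n$ or $k$.

Every elementary matrix satisfies (8) and (9). Indeed, let $\alpha,\beta$ be the values of $\xi$ at its two defining row indices, and let $\bar\alpha,\bar\beta$ be those at its column indices. Then
$$A=(\beta-\alpha)(\bar\beta-\bar\alpha),\qquad A_2=(\alpha+\beta)A,\qquad A_3=(\alpha^2+\alpha\beta+\beta^2)A.$$
So $\omega(u)=A^2(u-\alpha)(u-\beta)$ and $4AA_3-3A_2^2=A^2(\beta-\alpha)^2$, and likewise for the columns. Both identities follow.

The next lemma is a converse for binary matrices.

**Lemma 6.** *There is an absolute constant $C_0\ge4$ with the following property. If $2^k\ge C_0n^{13}$, $x$ is binary, and $\nu=\partial x$ satisfies (8) and (9), then $x\in X$.*

*Proof.* Assume $x\ne\mathbf 0$, and let $S\subset\mathbb R^2$ be the union of the cells with $x_{ij}=1$. All implied constants in this proof are absolute. By (1), for continuously differentiable $f,g:\mathbb R\to\mathbb R$,
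$$\langle f,g\rangle:=\partial x[f(\xi),g(\xi)]=\int_Sf'(u)g'(v)\,du\,dv.\tag{10}$$

**Step 1: a candidate rectangle.** By (10), $A>0$ is the area of $S$, while $A_2=2\int_Su$ and $A_3=3\int_Su^2$. The monic quadratic $w=\omega/A^2$ has discriminant
$$(4AA_3-3A_2^2)/A^2=12\operatorname{Var}(u),$$
where $(u,v)$ is uniform on $S$. Conditioning on the cell shows that this is at least $(2n)^{-2}$. Hence
$$w(u)=(u-a)(u-b),\qquad b-a\ge\tfrac1{2n}.$$
The roots are $\mathbb E(u)\pm\sqrt{3\operatorname{Var}(u)}$, so they are $O(1)$. In the same way, $\bar w=\bar\omega/A^2$ equals $(v-c)(v-d)$, with $d-c\ge\frac1{2n}$ and $c,d=O(1)$.

Let $R=[a,b]\times[c,d]$. By (9), $A=(b-a)(d-c)$. From now on, unbarred functions have argument $u$ and barred functions have argument $v$.

**Step 2: a common moment.** Let $V,\bar V$ be antiderivatives of $w^2,\bar w^2$. Division by $w$ gives
$$V=wV_1+\lambda u+\lambda_0,\qquad\deg V_1\le3,\qquad\lambda=\frac{V(b)-V(a)}{b-a}.$$
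Divide $\bar V$ by $\bar w$ in the same way, obtaining $\bar\lambda$. By (8), the multiples of $w$ and $\bar w$ contribute nothing to $\langle V,\bar V\rangle$, and by (10) neither do the constants. Therefore
$$\int_Sw^2\bar w^2=\langle V,\bar V\rangle=\lambda\bar\lambda A=\int_Rw^2\bar w^2.\tag{11}$$

**Step 3: a function detecting the outside of $[a,b]$.** For $t\in\mathbb R$, let
$$h_t(u)=2\int_t^u|\Phi(z)-\Phi(t)|^2\,dz.$$
Expanding the square shows that $h_t$ is a linear combination of $\Gamma_0,\dots,\Gamma_{D+2}$, with coefficients $O(1)$ when $t=O(1)$. By Fact B,
$$h_t(u)=\theta_1(u-t)|u-t|,\qquad h_t'(u)=2\theta_2|u-t|,$$
where $\theta_1,\theta_2\in[1-\gamma,1+\gamma]$ depend on $u$ and $t$. Define
$$\ell=(u-b)^2h_a+(u-a)^2h_b,\qquad\varphi=\frac{(w\ell)'}{b-a}.$$
We claim that
$$|\varphi|\le\tfrac14w^2\ \text{ on }[a,b],\qquad\varphi\ge2w^2\ \text{ outside }[a,b].\tag{12}$$

Put $\tau=|u-a|+|u-b|$. The first summand of $w\ell$ is $(u-a)(u-b)^3h_a$. Its derivative is
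$$\operatorname{sgn}(u-a)\,w^2\big((\theta_1+2\theta_2)(u-b)+3\theta_1(u-a)\big).$$
Adding the symmetric expression for the second summand, we get
$$\Big|(w\ell)'-3w^2(2u-a-b)\big(\operatorname{sgn}(u-a)+\operatorname{sgn}(u-b)\big)\Big|\le6\gamma w^2\tau=\tfrac14w^2\tau.$$
On $[a,b]$ the subtracted term is zero and $\tau=b-a$. Outside $[a,b]$ it equals $6w^2\tau$, and $\tau\ge b-a$. This proves (12).

The function $\ell$ is a combination of the functions $u^s\Gamma_p$ with $s\le2$, with coefficients $O(1)$. By (7), $\ell(\xi)$ differs pointwise by $O(2^{-k})$ from a function $\tilde\ell$ in the real span of $\mathcal F_0$. By (8), $\partial x[w(\xi)\tilde\ell,\bar V(\xi)]=0$. The absolute values of the entries of $\partial x$ sum to at most $4n^2$, so
$$\int_S\varphi\,\bar w^2=\frac{\langle w\ell,\bar V\rangle}{b-a}=O(n^32^{-k}).\tag{13}$$
On the other hand, $\int_R\varphi\,\bar w^2=0$, because $w\ell$ vanishes at $a$ and $b$.

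The same construction for $[c,d]$ gives a function $\bar\varphi$ with the symmetric properties.

**Step 4: comparing $S$ with $R$.** Let
$$W=w^2\bar w^2-\varphi\,\bar w^2-w^2\bar\varphi.$$
By (12), $W\ge\frac12w^2\bar w^2$ on $R$, and $W\le-\frac12w^2\bar w^2$ outside $R$. Together with (11) and Step 3, this yields
$$\frac12\int_{R\triangle S}w^2\bar w^2\le\int_RW-\int_SW=O(n^32^{-k}).\tag{14}$$

Let $x'\in X$ select the cells whose centers lie in $R$. Suppose $x$ and $x'$ differ at some cell. If its center is outside $R$, then half of the cell is outside $R$. If its center is in $R$, then the cell meets $R$ in a rectangle with both sides at least $\frac1{4n}$, since all sides of the cell and of $R$ are at least $\frac1{2n}$. In both cases $R\triangle S$ contains the interior of an axis-parallel square of side $\frac1{4n}$.

The square of a monic quadratic has integral at least $t^5/180$ over any interval of length $t$, the minimum being attained by the rescaled Legendre polynomial. So the left-hand side of (14) is $\Omega(n^{-10})$. For $C_0$ large enough, this contradicts $2^k\ge C_0n^{13}$. Hence $x=x'$. $\square$

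### 4.4. Formulations with small coefficients

We can now prove the main result.

**Theorem 2.** *The set $X_{m,n}$ has*

*(a) a formulation with $O(\log mn)$ inequalities, whose coefficients and right-hand sides are integers of absolute value $O(\log mn)$;*

*(b) a formulation with $O(\log mn\,\log\log mn)$ inequalities, with coefficients in $\{-1,0,1\}$ and right-hand sides 1 or 2.*

*In particular, $\rho(m,n)=\Theta(\log mn)$.*

*Proof.* Let $k$ be the least power of two with $2^k\ge C_0n^{13}$, so that $k=O(\log n)$. Take $\mathcal F$ and $\mathcal P$ from Section 4.3. Since $L$, $B$ and $\mathcal P$ do not depend on $n$, Lemma 5 applies with an absolute constant $\eta$.

The systems $\Sigma_1$ and $\Sigma_2$ of Lemma 4 are valid and have the sizes and coefficients required in (a) and (b). If $x$ is a binary solution of either system, then $\partial x$ satisfies (8) and (9) by Lemma 5, and $x\in X$ by Lemma 6. The last assertion follows from (a) and Theorem 1. $\square$

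For a single row, the *interval inequalities*
$$x_{j_1}-x_{j_2}+x_{j_3}-\dots+x_{j_{2t+1}}\le1\qquad(j_1<\dots<j_{2t+1},\ t\ge1)$$
induce exponentially many facets of $P^\square_{1,n}$ [1, 7]. Very few of them are needed to exclude all infeasible binary vectors.

**Corollary 1.** *The set $X_{1,n}$ has a formulation consisting of $O(\log n\,\log\log n)$ interval inequalities.*

*Proof.* Restrict $\Sigma_2$ to the first row of pixels. Each $E_{hs}$ vanishes on row 0 or on row 1, so $|\partial x[E_{hs}]|\le1$ holds on $X_{1,n}$. We may thus lower all right-hand sides to 1.

Discard the inequalities with fewer than two positive coefficients, which hold for all binary vectors. In each remaining inequality, validity forces a coefficient $-1$ between any two consecutive coefficients 1. Keep one such $-1$ in each gap and replace all other negative coefficients by zero. The result is an interval inequality that implies the original one for $x\ge0$. $\square$

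### 4.5. Formulations with general integer variables

Lemma 4 holds for all integer solutions, and this allows us to remove the bounds $0\le x\le1$ as well. A rational system needs at least $mn+1$ inequalities for this purpose, since it must define a bounded full-dimensional polyhedron. As in [4], we therefore use coefficients that are linearly independent over $\mathbb Q$.

**Theorem 3.** $\operatorname{rc}(X_{m,n})=\Theta(\log mn)$.

*Proof.* The lower bound follows from Theorem 1, or from [6]. For the upper bound, let $k$ be the least power of two with $2^k\ge4n$, and take $\xi$ as in Section 4.3. Apply Lemma 4 with $\mathcal F=\{\xi\}$, $B=H$ and $\eta=1/(100H^5)$.

Let $Z$ be a real matrix indexed by $G^2$ whose entries are linearly independent over $\mathbb Q$. For each $\sigma$ and each nonzero elementary matrix $\nu$ supported on $r_\sigma(G)^2$, define
$$Z_{\sigma,\nu}(i,j)=\begin{cases}Z(i,j)&\text{if }\nu(r_\sigma(i),r_\sigma(j))=0,\\0&\text{otherwise.}\end{cases}$$
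Add to $\Sigma_1$ the $O(k)$ inequalities
$$|\partial x[Z]|\le C\,\partial x[\xi,\xi],\tag{15}$$
$$|\partial x[Z_{\sigma,\nu}]|\le C\big(4-(\partial x)^{r_\sigma}[\nu]\big).\tag{16}$$

These are valid for large enough $C$. For (15), note that $\partial x[\xi,\xi]>0$ for nonzero $x\in X$. For (16), the factor in parentheses is nonnegative on $X$. It is zero only when the four corners of $x$ are mapped to the support of $\nu$, and then the left-hand side is zero too.

Let $x\ne\mathbf 0$ be an integer solution. Then $\partial x[Z]\ne0$, so (15) shows that the algebraic integer $A=\partial x[\xi,\xi]$ is positive. Call $\sigma$ *good* if $\nu_\sigma\ne0$. By (4), $|\sigma(A)|\le5H^2$ for all $\sigma$, and $|\sigma(A)|\le\eta$ if $\sigma$ is not good. Since $5H^2\eta<1$, (2) implies that more than half of the embeddings are good.

For a good $\sigma$, inequality (16) with $\nu=\nu_\sigma$ gives $\partial x[Z_{\sigma,\nu}]=0$. By linear independence, $\partial x$ vanishes on the support of $Z_{\sigma,\nu}$. So $r_\sigma$ takes at most two values on the indices of the nonzero rows of $\partial x$.

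Suppose there are three such indices $i_1,i_2,i_3$, and let
$$z=\prod_{s<t}\big(\xi(i_s)-\xi(i_t)\big)\in\mathcal O\setminus\{0\}.$$
We have $|\sigma(z)|\le8H^3$ for all $\sigma$. For good $\sigma$, two of the indices have the same image under $r_\sigma$, so $|\sigma(z)|\le8H^2\eta$ by (3). Thus $\prod_\sigma|\sigma(z)|\le(64H^5\eta)^{k/2}<1$, contradicting (2).

Hence $\partial x$ has at most two nonzero rows and, by the same argument, at most two nonzero columns. Its row and column sums vanish, so $x=ty$ for an integer $t$ and a nonzero $y\in X$. Since $A>0$, we have $t>0$. For a good $\sigma$, the matrix $\nu_\sigma=t(\partial y)^{r_\sigma}$ has an entry equal to 1, so $t=1$. $\square$

## 5. Conclusions

The $\Theta(m^2n^2)$ inequalities of the natural model for the maximum 2D subarray problem can be replaced by $O(\log mn)$ inequalities in the same variables, with small integer coefficients, and this order is optimal. By Proposition 1, any such formulation must contain inequalities with large support.

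These results are asymptotic. The implied constants are far too large for computation, and we make no claim about the strength of the linear relaxations or the time needed to construct them. An elementary construction with moderate constants would be of interest.

For coefficients in $\{-1,0,1\}$, a factor $\log\log mn$ separates our upper and lower bounds. We also leave open whether Corollary 1 extends to two dimensions, that is, whether $O(\log mn\,\log\log mn)$ facet-inducing inequalities of $P^\square_{m,n}$ are enough for a formulation.
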